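Claude

*Autonomous unpublished manuscript*

*Research article*

# Feasible convergence to KKT points of compact, smooth, semialgebraic reverse-convex programs without a constraint qualification

**Abstract:** We study the minimization of a function with Lipschitz gradient over a compact set defined by reverse-convex inequalities that are differentiable near that set. Cooperative disk packing with polyhedral local constraints is a special case. Xue and Chen proved that feasible normal refresh has Karush–Kuhn–Tucker (KKT) cluster points under a uniform strict-point condition. We show that their iteration can miss the only KKT point when the condition is dropped. We then remove the condition by adding a convex step: reverse the tightest inequalities, project onto the resulting convex set, and take the normals there. For semialgebraic data, exact convex solves, and any feasible start, all iterates are feasible and the whole sequence converges to an exact KKT point. No constraint qualification beyond reverse convexity is used. The path has finite length, the error decays at least at a power rate, and the rate is linear for almost every linear term in the cost. The added steps may be arbitrarily rare, provided every number of reversed inequalities is tried infinitely often. The ordinary normals may come from a common snapshot of bounded age. Without semialgebraicity, a variant that tries every such number at each step has only KKT cluster points.

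**Keywords:** reverse-convex constraints; Karush–Kuhn–Tucker conditions; constraint qualification; feasible inner approximation; unilateral contact; semialgebraic optimization

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

A group of agents with linear dynamics must plan trajectories that keep their disks apart. After the states are eliminated, the inputs range over a compact polyhedron and the cost is a convex quadratic. Each clearance requirement asks a convex function of the inputs to be nonnegative, and is therefore reverse-convex. Any tangent halfspace of such a constraint is an inner approximation. One can thus descend through collision-free plans by solving quadratic programs and refreshing the contact normals.

Xue and Chen [1, Thm. 6.17] proved that the cluster points of this iteration satisfy the Karush–Kuhn–Tucker (KKT) conditions. Their Assumption 6.16 requires all halfspace systems generated by the run to have solutions with a common positive contact margin. As they note, positive margins along a finite run do not verify it. Their theorem gives neither convergence of the sequence nor a rate.

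The assumption cannot simply be deleted. If contact forces at the limit balance one another, the polyhedra built near the limit can omit descent directions that are feasible at the limit. The steps then shrink to zero at a point that is not KKT (Example 7.1).

Our remedy takes the normals at a different point. We pull the nearly touching disks together until each such pair touches or overlaps. This is a projection onto a convex set, and we call it *contact closing*. Near the limit, every contact involved in a force balance receives exactly its limiting normal, although the limit is unknown. The remaining constraints have a strict point and tolerate small errors in their normals. The lost descent directions are therefore recovered. The projected point only supplies normals, so the iterates stay feasible.

This paper makes four contributions.

1. Contact closing recovers the tangent polyhedron at any feasible point from nearby data, however degenerate the active gradients are (Proposition 5.1).
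2. For the compact, smooth, semialgebraic programs of Section 4, normal refresh with recurring closing steps and exact solves converges to an exact KKT point from every feasible start (Theorem 6.4). This covers every feasible disk program in [1], with no strict-point condition.
3. The convergence has a power rate, which is linear for almost every linear term in the cost (Theorems 6.4 and 6.5). The constraints need not be generic.
4. If all closing steps are tried at every iteration, cluster points are KKT even without semialgebraicity. With it, the computed decrease bounds the distance to the KKT set (Theorem 6.8).

## 2. Main results

Theorem 6.4 is the main result. It concerns the program (4.1) and Algorithm 5.1. Its proof combines the geometry of Sections 4 and 5 with a gap inequality that involves no multipliers (Section 6.1). Section 7 shows what fails without closing or without reverse convexity. Appendix A contains the proofs for Sections 4–6.

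## 3. Related work

Successive linearization of reverse-convex constraints goes back to Rosen [2] and Meyer [3], and general inner approximation is treated in [4, 5]. Bolte and Pauwels [6] and Yu, Pong, and Lu [7] proved whole-sequence convergence of feasible methods under the Mangasarian–Fromovitz constraint qualification (MFCQ). The convex feasible set algorithm [8] assumes a strict direction for the active constraints. Liu, Pan, and Bi [9] replaced the MFCQ by metric subregularity and a bounded multiplier property. Without a qualification, Jia and Grimmer [10] obtained approximate Fritz John points. Bolte, Hochart, and Pauwels [11] restored the MFCQ by perturbing the feasible set.

Reverse convexity alone implies that local minimizers are KKT points [12]. It also implies pseudonormality [13], so feasible limit points of suitable augmented Lagrangian methods are KKT [14]. Those methods have infeasible iterates. Projected gradient descent is feasible and needs no qualification [15], but it projects onto the nonconvex feasible set. We know of no earlier method for this class that combines feasible descent, convex subproblems, and an exact KKT limit without further regularity (Table 1).

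**Table 1.** Methods with a KKT conclusion. The last column lists the regularity assumed beyond reverse convexity.

| Work | Feasible iterates | Convex subproblems | Additional regularity |
|---|---|---|---|
| Xue–Chen [1] | yes | yes | uniform strict points |
| Moving balls [6, 7] | yes | yes | MFCQ |
| Liu–Lin–Tomizuka [8] | yes | yes | strict directions |
| Liu–Pan–Bi [9] | yes | yes | subregularity, bounded multipliers |
| Augmented Lagrangian [14] | no | no | none, at feasible limit points |
| Projected gradient [15] | yes | no | none |
| This paper | yes | yes | none |

Several ingredients have precedents. Levin, Kileel, and Boumal [16] studied stalling at nonstationary limits in low-rank optimization. Olikier, Gallivan, and Absil [17] prevented it by also stepping from lower-rank approximations, and Pang, Razaviyayn, and Alvarado [18] compared subproblems for nearly active pieces. Our comparison of several candidates follows that pattern.

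Ueing [19] reversed subsets of reverse-convex constraints for global enumeration. Lemma 4.4 adapts Mangasarian's argument that a convex gradient is constant on a solution set [20]. The division into stressed and unstressed constraints is familiar from tensegrities [21] and from weak constraint qualifications [22]. The selection of an arc across objective levels follows Kurdyka [23], and the passage to rates follows Attouch and Bolte [24]. Generic linear perturbations of semialgebraic problems were studied in [25].

## 4. A reverse-convex contact program

All norms are Euclidean. The program is

$$
\min_{u\in X}F(u),\qquad X:=\{u\in\mathbb R^n: s_j(u)\ge0,\ j=1,\dots,m\}. \tag{4.1}
$$

We call the functions $s_j$ *rows*.

**Assumption 4.1** (Reverse-convex data)**.** *The set $X$ is nonempty and compact. Each $s_j:\mathbb R^n\to\mathbb R$ is convex and is differentiable on an open set containing $X$. The gradient of $F$ is $L$-Lipschitz on $\mathbb R^n$. The weight $\kappa>0$ makes $F+\frac\kappa2\|\cdot\|^2$ strictly convex.*

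**Assumption 4.2** (Semialgebraic data)**.** *The functions $F,s_1,\dots,s_m$ are semialgebraic.*

Every $\kappa>0$ is allowed when $F$ is convex, and $\kappa>L$ is always allowed. By convexity, each $\nabla s_j$ is continuous near $X$.

In the disk program of [1, Sec. 6.2], $F$ is a convex quadratic and affine rows describe a compact local polyhedron $U$. Each contact $a$ contributes the row

$$
s_a(u)=\|\Delta_a(u)\|-d_a,\qquad \Delta_a(u)=A_au+b_a,\qquad d_a>0.
$$

Both assumptions hold for every feasible instance and every $\kappa>0$.

Write $I(u)=\{j:s_j(u)=0\}$. The KKT set $Z$ consists of the points $u\in X$ at which

$$
\nabla F(u)=\sum_{j\in I(u)}\xi_j\nabla s_j(u)\quad\text{for some }\xi\ge0. \tag{4.2}
$$

For the squared residual $d_a^2-\|\Delta_a\|^2$ used in [1], the corresponding multiplier is $\xi_a/(2d_a)$.

The *cuts* and the *tangent polyhedron* at a point $w\in\mathbb R^n$ are

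$$
\ell_j(w;u):=s_j(w)+\nabla s_j(w)^\top(u-w),\qquad
C(w):=\{u:\ell_j(w;u)\ge0\text{ for all }j\}. \tag{4.3}
$$

We set $C(w)=\emptyset$ if some row is not differentiable at $w$. Convexity gives $\ell_j(w;\cdot)\le s_j$. Hence $C(w)\subset X$ for every $w$, feasible or not. An affine row is its own cut. A contact cut is $n_a^\top\Delta_a(u)-d_a$, with $n_a=\Delta_a(w)/\|\Delta_a(w)\|$.

For an index set $I$, reversing the inequalities gives the closed convex set

$$
K_I:=\{w\in\mathbb R^n:s_j(w)\le0\text{ for all }j\in I\}. \tag{4.4}
$$

**Definition 4.3** (Stress)**.** A *stress* at $\bar u\in X$ is a vector $\xi\ge0$, supported in $I(\bar u)$, with $\sum_j\xi_j\nabla s_j(\bar u)=0$. The set $S(\bar u)$ of *stressed rows* is the union of the supports of all stresses.

The MFCQ holds at $\bar u$ exactly when $S(\bar u)$ is empty.

**Lemma 4.4** (Stressed cuts are rigid)**.** *Under Assumption 4.1, let $\bar u\in X$, and let $w\in K_{I(\bar u)}$ be a point at which all rows are differentiable. Then $\ell_j(w;\cdot)=\ell_j(\bar u;\cdot)$ for every $j\in S(\bar u)$.*

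**Lemma 4.5** (Unstressed cuts have strict points)**.** *Under Assumption 4.1, for every $\bar u\in X$ the set*

$$
C^\circ(\bar u):=\{v\in C(\bar u):\ell_j(\bar u;v)>0\text{ for all }j\notin S(\bar u)\}
$$

*is dense in $C(\bar u)$.*

## 5. The closing map and the feasible iteration

### *5.1. Closing the tightest rows*

For $x\in\mathbb R^n$ and a *depth* $k\in\{0,\dots,m\}$, let $I_k(x)$ index the $k$ smallest values $s_j(x)$, with ties broken by index. Define

$$
\pi_k(x):=\operatorname*{argmin}_{w\in K_{I_k(x)}}\|w-x\|,\qquad C_k(x):=C(\pi_k(x)). \tag{5.1}
$$

If $K_{I_k(x)}$ is empty, set $C_k(x)=\emptyset$. Depth zero gives $C_0(x)=C(x)$. For disks, the projection is a second-order cone program. Its constraints are $\|\Delta_a(w)\|\le d_a$ for the selected contacts, together with the reversed selected local inequalities.

**Proposition 5.1** (Recovery of the tangent polyhedron)**.** *Under Assumption 4.1, let $\bar u\in X$ and $k=|I(\bar u)|$.*

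1. *For $x$ near $\bar u$, we have $I_k(x)=I(\bar u)$ and $\|\pi_k(x)-\bar u\|\le\|x-\bar u\|$.*
2. *Each $v\in C^\circ(\bar u)$ belongs to $C_k(x)$ for all $x$ in some neighborhood of $\bar u$.*
3. *If $\bar u\notin Z$, some $v\in C^\circ(\bar u)$ satisfies $F(v)+\frac\kappa2\|v-\bar u\|^2<F(\bar u)$.*

Stresses appear only in the analysis. The map (5.1) does not compute them.

### *5.2. The iteration*

Step $r$ may use two kinds of old data. The ordinary normals come from one earlier iterate $u^{\sigma(r)}$. The closing map reads a vector $x^r$ whose coordinates $x_i^r=u_i^{\sigma_i(r)}$ may have different time stamps. All stamps lie in $\{0,\dots,r\}$. A possibly empty set $\mathcal K_r\subset\{0,\dots,m\}$ lists the depths tried.

**Algorithm 5.1** Normal refresh with contact closing

**Require:** $u^0\in X$ and $\kappa$ as in Assumption 4.1. For $r=0,1,\dots$:

1: Form $C(u^{\sigma(r)})$, and form $C_k(x^r)$ for each $k\in\mathcal K_r$.

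2: Minimize $Q_r(u):=F(u)+\frac\kappa2\|u-u^r\|^2$ exactly on each of these polyhedra that is nonempty.

3: Among these minimizers and $u^r$, let $u^{r+1}$ be one with the least value of $Q_r$.

With $\sigma(r)=r$ and $\mathcal K_r=\emptyset$, this is iteration (6.8) of [1]. Each depth tried adds one convex projection and one convex subproblem of the original type.

## 6. Convergence and stationarity

The ordinary refresh steps force the sequence to converge. The closing steps force its limit to be KKT. Because these roles are separate, very little is required of the closing schedule.

**Assumption 6.1** (Schedule)**.**

*(a) There is a finite integer $\tau$ with $r-\sigma(r)\le\tau$ for all $r$.*

*(b) For each coordinate $i$, $\sigma_i(r)\to\infty$.*

*(c) Each $k\in\{0,\dots,m\}$ belongs to $\mathcal K_r$ for infinitely many $r$.*

For example, one may close only at the steps $r=2^p$, using depth $p$ modulo $m+1$. Condition (b) permits unbounded delays. The weight $\kappa$ need not depend on $\tau$.

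### *6.1. A gap inequality without multipliers*

For $u\in X$, define

$$
\Gamma(u):=\max_y\big\{\nabla F(u)^\top(y-u)-\|y-u\|^2:\ s_j(y)\le2s_j(u)\text{ for all }j\big\}. \tag{6.1}
$$

The point $y=u$ is admissible, the admissible set is closed, and the objective is strongly concave. Thus the maximum is attained and $\Gamma\ge0$. This quantity measures the ascent available when no slack may more than double. Reflection through $u$ turns such an ascent into feasible descent.

**Lemma 6.2** (Reflection)**.** *Under Assumption 4.1, let $\beta=\min\{1,2/(L+2\kappa)\}$. For each $u\in X$, there is $v\in C(u)$ with*

$$
F(v)+\kappa\|v-u\|^2\le F(u)-\beta\,\Gamma(u).
$$

**Lemma 6.3** (Gap inequality)**.** *Under Assumptions 4.1 and 4.2, there are a nonempty finite set $\Lambda\subset\mathbb R$, a constant $b>0$, and an exponent $\theta\in[\frac12,1)$ such that*

$$
\Gamma(u)\ge b\,\operatorname{dist}(F(u),\Lambda)^{2\theta}\qquad\text{for all }u\in X. \tag{6.2}
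$$

### *6.2. Convergence to an exact KKT point*

**Theorem 6.4** (Feasible convergence without a constraint qualification)**.** *Suppose Assumptions 4.1, 4.2, and 6.1 hold, and let $\theta$ be an exponent in* (6.2)*. Every run of Algorithm 5.1 has the following properties.*

1. *All iterates lie in $X$, and*
$$
F(u^r)-F(u^{r+1})\ge\tfrac\kappa2\|u^{r+1}-u^r\|^2. \tag{6.3}
$$
2. *The sequence converges to a point $\bar u$. With $u^r:=u^0$ for $r<0$,*
$$
\sum_{r\ge R}\|u^{r+1}-u^r\|\le M\big(F(u^{R-\tau})-F(\bar u)\big)^{1-\theta}\qquad(R\ge0), \tag{6.4}
$$
*where $M$ depends only on the program, $\theta$, $\kappa$, and $\tau$.*
3. *If $\theta=\frac12$, then $\|u^r-\bar u\|=O(q^r)$ for some $q\in(0,1)$. Otherwise $\|u^r-\bar u\|=O\big(r^{-(1-\theta)/(2\theta-1)}\big)$.*
4. *The limit $\bar u$ is a KKT point of* (4.1)*.*
5. *Let $k=|I(\bar u)|$. Along the steps with $k\in\mathcal K_r$, the subproblem on $C_k(x^r)$ is eventually feasible and its solution tends to $\bar u$. Its multipliers can be chosen bounded, and their cluster points satisfy* (4.2) *at $\bar u$.*

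*Items 1–3 use only part (a) of Assumption 6.1.*

**Theorem 6.5** (Linear rate for almost every cost)**.** *Under Assumptions 4.1 and 4.2, there is a semialgebraic set $E\subset\mathbb R^n$ of dimension less than $n$ with the following property. For $c\notin E$, inequality* (6.2) *holds with $\theta=\frac12$ for the cost $F_c(u)=F(u)+c^\top u$. For these costs, every run satisfying Assumption 6.1 converges R-linearly to a KKT point.*

**Corollary 6.6** (When closing is unnecessary)**.** *Under Assumptions 4.1, 4.2, and 6.1(a), the limit $\bar u$ is KKT whenever all rows in $S(\bar u)$ are affine. For iteration (6.8) of [1], Assumption 6.16 of that paper implies this condition.*

*Remark 6.7* (Choosing the depth). The proof of item 4 needs only the depth $|I(\bar u)|$ to recur. With $x^r=u^r$, one may therefore close the rows satisfying $s_j(u^r)\le1/\log(r+2)$ at any infinite set of steps. The rows are locally Lipschitz, so item 3 shows that this rule eventually selects exactly $I(\bar u)$.

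### *6.3. Full sweeps and a stopping test*

A *full sweep* uses $\mathcal K_r=\{0,\dots,m\}$. It requires at most $m$ projections. Its model decrease at a point $u\in X$, computed from current data, is

$$
G(u):=F(u)-\min\Big\{F(v)+\tfrac\kappa2\|v-u\|^2:\ v\in\textstyle\bigcup_{k=0}^mC_k(u)\Big\}\ge0.
$$

**Theorem 6.8** (Full sweeps)**.** *Suppose Assumption 4.1 holds and every step is a full sweep.*

1. *If the ages $r-\sigma_i(r)$ are bounded, all iterates are feasible,* (6.3) *holds, and every cluster point is KKT. The polyhedron $C(u^{\sigma(r)})$ may be omitted.*
2. *If Assumption 4.2 also holds, there are $b',p>0$ such that*
$$
G(u)\ge b'\operatorname{dist}(u,Z)^p\qquad\text{for all }u\in X. \tag{6.5}
$$
*With $x^r=u^r$, at most $(F(u^0)-\min_XF)/(b'\varepsilon^p)$ iterates lie at distance $\varepsilon$ or more from $Z$.*

## 7. Examples

**Example 7.1** (A gate of exact width)**.** Let $u=(x,y)\in[-2,2]\times[-1,1]$, and take

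$$
s_\pm(u)=\|(x,y\mp1)\|-1,\qquad F(u)=\tfrac12\big((x+1)^2+y^2\big).
$$

One disk must pass between two fixed disks to reach its target.

The only KKT point is $(-1,0)$. Indeed, when $y>0$, every active gradient has a nonpositive second component, whereas $\partial_yF>0$. By symmetry, a KKT point must have $y=0$. On this axis the contacts are active only at the origin, where their gradients are vertical. The horizontal KKT condition then gives $x=-1$.

Now run the iteration of [1] from any feasible point with $x>0$. The origin is the only feasible point with $x=0$. It satisfies the cut of $s_+$ only if the normal is $(0,-1)$. If $u^r$ has $x>0$, then $C(u^r)$ is thus a convex subset of $X$ that contains $u^r$ and omits the origin. It lies in $\{x>0\}$. By induction, all iterates stay at distance greater than one from the only KKT point, for every $\kappa>0$.

Near the origin, depth two reverses both contacts. The two closed unit disks meet only at the origin, so the closing polyhedron is $C(0)=[-2,2]\times\{0\}$, which passes through the gate. By Theorem 6.4, every run satisfying Assumption 6.1 converges to $(-1,0)$.

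**Example 7.2** (A curved local constraint)**.** The local polyhedron cannot be replaced by an arbitrary smooth convex set. The constraints $\|u-(1,0)\|\le1$ and $\|u\|\ge2$ leave only the point $(2,0)$, where both gradients are horizontal. For $F(x,y)=y$, no KKT point exists.

## 8. Discussion

A uniform strict point makes the halfspace system stable under all small changes of the normals. Proposition 5.1 shows that this stability is needed only for unstressed rows, where it is automatic. On stressed rows, closing removes the error altogether.

The distinction also matters for stopping tests. At $(x,0)$ in Example 7.1, with $x>0$ small, equal contact multipliers of order $1/x$ give zero stationarity residual and complementarity of order $x$. A residual test with unrestricted multipliers therefore accepts points far from $Z$. By (6.5), a sufficiently small value of $G$ does certify proximity to $Z$.

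## 9. Limitations

The algorithm needs a feasible start and exact convex solves. At a nonzero stress, the reversed system has no strict point, and we do not analyze errors in its projection. Sorting the slacks and comparing the candidates require global information, so Algorithm 5.1 is an outer iteration rather than an event-wise decentralized protocol.

The exponents and constants are not explicit, and the constants in the asymptotic rates may depend on the run. Bounded multipliers are proved only for the subproblems in item 5 of Theorem 6.4. The limit may be a saddle point. No numerical experiments are reported.

## 10. Conclusion

Occasional contact closing removes the strict-point condition from the feasible normal-refresh theorem of [1]. With exact solves and the schedule in Assumption 6.1, every feasible start of every disk program in that class gives a feasible descent sequence converging to an exact KKT point. The convergence always has a power rate, and it is linear for almost every linear cost term.

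## Appendix A. Proofs

### *A.1. Lemmas 4.4 and 4.5 and Proposition 5.1*

Write $I=I(\bar u)$ and $S=S(\bar u)$.

*Proof of Lemma 4.4.* Let $\xi$ be a stress with $\xi_j>0$. The affine function $\sum_i\xi_i\ell_i(\bar u;\cdot)$ has zero gradient and vanishes at $\bar u$. Therefore

$$
\sum_i\xi_i\ell_i(\bar u;\cdot)\equiv0. \tag{A.1}
$$

For $i\in I$, we have $\ell_i(\bar u;w)\le s_i(w)\le0$. Evaluating (A.1) at $w$ forces $\ell_j(\bar u;w)=s_j(w)=0$. The nonnegative function $s_j-\ell_j(\bar u;\cdot)$ thus attains its minimum at $w$, and so $\nabla s_j(w)=\nabla s_j(\bar u)$. The two cuts have the same gradient and the same value at $w$. ∎

*Proof of Lemma 4.5.* Let $j\in I\setminus S$. The vector $-\nabla s_j(\bar u)$ is not in the cone generated by the active gradients, since otherwise some stress would have $\xi_j>0$. Farkas' lemma gives $h_j$ with $\nabla s_i(\bar u)^\top h_j\ge0$ for all $i\in I$, and with strict inequality for $i=j$.

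For small $\varepsilon>0$, the point $v_0=\bar u+\varepsilon\sum_{j\in I\setminus S}h_j$ also satisfies the inactive cuts strictly. Hence $v_0\in C^\circ(\bar u)$. For any $v\in C(\bar u)$ and $0<t\le1$, the point $(1-t)v+tv_0$ lies in $C^\circ(\bar u)$. ∎

*Proof of Proposition 5.1.* As $x\to\bar u$, the rows in $I$ tend to zero and the others tend to positive values. Thus $I_k(x)=I$ near $\bar u$. Since $\bar u\in K_I$ and convex projection is nonexpansive, item 1 follows.

Put $w=\pi_k(x)$. For $x$ near $\bar u$, all rows are differentiable at $w$. If $j\in S$, Lemma 4.4 gives $\ell_j(w;v)=\ell_j(\bar u;v)\ge0$. If $j\notin S$, then $\ell_j(w;v)\to\ell_j(\bar u;v)>0$ as $x\to\bar u$. This proves item 2.

If $\bar u\notin Z$, Farkas' lemma gives $h$ with $\nabla F(\bar u)^\top h<0$ and $\nabla s_j(\bar u)^\top h\ge0$ for $j\in I$. For small $\varepsilon>0$, the point $\bar u+\varepsilon h$ lies in $C(\bar u)$ and satisfies the strict inequality in item 3. By Lemma 4.5, so does a nearby point of $C^\circ(\bar u)$. ∎

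### *A.2. Lemmas 6.2 and 6.3*

*Proof of Lemma 6.2.* Let $y$ attain (6.1), and put $v=u-\beta(y-u)$. Since $\ell_j(u;y)\le s_j(y)\le2s_j(u)$,

$$
\ell_j(u;v)=(1+\beta)s_j(u)-\beta\ell_j(u;y)\ge(1-\beta)s_j(u)\ge0.
$$

So $v\in C(u)$. The Lipschitz bound on $\nabla F$ gives

$$
F(v)+\kappa\|v-u\|^2\le F(u)-\beta\nabla F(u)^\top(y-u)+\big(\tfrac L2+\kappa\big)\beta^2\|y-u\|^2.
$$

The claim follows because $(\frac L2+\kappa)\beta\le1$. ∎

We use the following standard facts [26].

- Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. This applies to $\Gamma$, $G$, and $Z$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is analytic off a set of smaller dimension.
- A semialgebraic function of $t>0$ is, for small $t$, either zero or a convergent Puiseux series $at^p(1+o(1))$ with $a\ne0$ and $p$ rational. The series may be differentiated termwise.

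**Lemma A.1** (Gap along an arc)**.** *Under Assumptions 4.1 and 4.2, let $u(t)\in X$ be a semialgebraic arc with $F(u(t))=\lambda+\omega t$ for small $t>0$, where $\omega\in\{-1,1\}$. Suppose $\|u(t)-u_*\|=O(t^{1-\theta})$ for some point $u_*$ and some $\theta\in[\frac12,1)$. Then there is $b>0$ with $\Gamma(u(t))\ge bt^{2\theta}$ for all small $t$.*

*Proof.* Termwise differentiation gives $\|u'(t)\|\le Bt^{-\theta}$ for some $B>0$. Each nonnegative function $s_j(u(t))$ is zero for small $t$ or has the form $a_jt^{p_j}(1+o(1))$ with $a_j>0$. Hence there is $\varepsilon_0\in(0,\frac12]$ such that, for small $t$,

$$
s_j(u(t'))\le2s_j(u(t))\qquad\text{for all }j\text{ whenever }|t'-t|\le\varepsilon_0t.
$$

Fix $\varepsilon\in(0,\varepsilon_0]$ with $(1+\frac L2)4B^2\varepsilon\le\frac12$. Put $h=\varepsilon t^{2\theta}$ and $y=u(t+\omega h)$. For small $t$ we have $h\le\varepsilon_0t$, so $y$ is admissible in (6.1) at $u(t)$. Moreover,

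$$
F(y)-F(u(t))=h,\qquad \|y-u(t)\|^2\le(2Bt^{-\theta}h)^2=4B^2\varepsilon h.
$$

The Lipschitz bound on $\nabla F$ now yields $\Gamma(u(t))\ge h-(1+\frac L2)\|y-u(t)\|^2\ge h/2$. ∎

*Proof of Lemma 6.3.* Fix $\lambda\in F(X)$ and $\omega\in\{-1,1\}$. With $\inf\emptyset=+\infty$, set

$$
\mu(t)=\inf\{\Gamma(u):u\in X,\ F(u)=\lambda+\omega t\}. \tag{A.2}
$$

These level sets are either empty for all small $t>0$ or nonempty for all small $t>0$. In the second case, select a semialgebraic arc in them with $\Gamma(u(t))\le\mu(t)+t^2$. The arc is bounded, so its Puiseux expansion gives the hypothesis of Lemma A.1 for some $\theta\in[\frac12,1)$. Thus $\mu(t)\ge bt^{2\theta}-t^2\ge\frac b2t^{2\theta}$ for small $t$.

Combining the two signs, we obtain $b_\lambda>0$, $\theta_\lambda\in[\frac12,1)$, and $\eta_\lambda\in(0,1]$ with

$$
\Gamma(u)\ge b_\lambda|F(u)-\lambda|^{2\theta_\lambda}\qquad\text{whenever }u\in X,\ |F(u)-\lambda|<\eta_\lambda. \tag{A.3}
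$$

Finitely many of these intervals cover the compact set $F(X)$. Let $\Lambda$ be the set of their centers, $b$ the least of their constants, and $\theta$ the greatest of their exponents. ∎

### *A.3. Theorem 6.4*

*Item 1.* Every candidate lies in $X$, and $Q_r(u^{r+1})\le Q_r(u^r)=F(u^r)$.

*Item 2.* Write $F_r=F(u^r)$, $W_r=F_{r-\tau}-F_{r+1}$, and $\sigma=\sigma(r)$. By the Cauchy–Schwarz inequality and (6.3),

$$
\kappa\|u^r-u^\sigma\|^2\le2\tau(F_\sigma-F_r)\le2\tau W_r.
$$

Let $v\in C(u^\sigma)$ be given by Lemma 6.2. Then

$$
F_{r+1}\le Q_r(v)\le F(v)+\kappa\|v-u^\sigma\|^2+\kappa\|u^r-u^\sigma\|^2\le F_\sigma-\beta\Gamma(u^\sigma)+2\tau W_r.
$$

Put $\delta(z)=\operatorname{dist}(z,\Lambda)$. With (6.2), this gives $\beta b\,\delta(F_\sigma)^{2\theta}\le(1+2\tau)W_r$.

The interval $J_r=[F_{r+1},F_{r-\tau}]$ contains $F_\sigma$ and has length $W_r$. Thus $\delta(z)\le\delta(F_\sigma)+W_r$ on $J_r$. Since $2\theta\ge1$ and $W_r\le\max_XF-\min_XF$, there is $M_1>1$, independent of the run, such that

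$$
\delta(z)^{2\theta}\le M_1W_r\qquad\text{for all }z\in J_r. \tag{A.4}
$$

It follows that

$$
\|u^{r+1}-u^r\|\le\sqrt{2W_r/\kappa}\le\sqrt{2M_1/\kappa}\int_{J_r}\delta(z)^{-\theta}\,dz.
$$

All three terms vanish if $W_r=0$.

Let $F_\infty=\lim F_r$. The intervals $J_r$ with $r\ge R$ lie in $[F_\infty,F_{R-\tau}]$ and cover almost every point at most $\tau+1$ times. Also, $\delta(z)^{-\theta}\le\sum_{\lambda\in\Lambda}|z-\lambda|^{-\theta}$. The integral of this sum over an interval of length $l$ is at most $2|\Lambda|l^{1-\theta}/(1-\theta)$. Summation therefore bounds the remaining length by $M(F_{R-\tau}-F_\infty)^{1-\theta}$. So the sequence converges, $F(\bar u)=F_\infty$, and (6.4) holds.

*Item 3.* Since $W_r\to0$, (A.4) gives $F_\infty\in\Lambda$. For large $r$, we thus have $\delta(F_r)=e_r:=F_r-F_\infty$. Applying (A.4) at the upper endpoint of $J_{r+\tau}$ gives

$$
e_{r+\tau+1}\le e_r-e_r^{2\theta}/M_1.
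$$

If some $e_r$ vanishes, the sequence is constant from then on by (6.3). Otherwise, for $\theta=\frac12$, the monotone sequence $e_r$ decays geometrically. For $\theta>\frac12$, convexity of $z\mapsto z^{1-2\theta}$ gives

$$
e_{r+\tau+1}^{1-2\theta}\ge e_r^{1-2\theta}+(2\theta-1)/M_1,
$$

so $e_r=O(r^{-1/(2\theta-1)})$. In both cases, (6.4) gives the stated rate.

*Item 4.* Assumption 6.1(b) and item 2 give $x^r\to\bar u$. Suppose $\bar u\notin Z$, put $k=|I(\bar u)|$, and take $v$ from item 3 of Proposition 5.1. By item 2 of that proposition, $v\in C_k(x^r)$ for all large $r$. At the infinitely many such steps with $k\in\mathcal K_r$,

$$
F(\bar u)\le F(u^{r+1})\le F(v)+\tfrac\kappa2\|v-u^r\|^2.
$$

The right-hand side tends to a number smaller than $F(\bar u)$. This is a contradiction.

*Item 5.* Consider only large $r$ with $k\in\mathcal K_r$. By Proposition 5.1, the points $w^r=\pi_k(x^r)$ lie in $K_{I(\bar u)}$ and tend to $\bar u$, and $C(w^r)$ is nonempty. Let $v^r$ minimize $Q_r$ on $C(w^r)$, and put $Q=F+\frac\kappa2\|\cdot-\bar u\|^2$.

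Any cluster point $\bar v$ of $v^r$ lies in $C(\bar u)$, by continuity of the cuts. Proposition 5.1 gives $Q(\bar v)\le Q(v)$ for all $v\in C^\circ(\bar u)$, and density extends this to $C(\bar u)$. By item 4 and strict convexity, $\bar u$ is the unique minimizer of $Q$ on $C(\bar u)$. Hence $v^r\to\bar u$, and eventually only cuts indexed by $I(\bar u)$ can be active at $v^r$.

The subproblem has affine constraints, so it has multipliers $\xi^r\ge0$ with

$$
\nabla F(v^r)+\kappa(v^r-u^r)=\sum_{j\in I(\bar u)}\xi_j^r\nabla s_j(w^r). \tag{A.5}
$$

By Carathéodory's theorem, choose them so that the gradients on their support are linearly independent.

Suppose these multipliers are unbounded. Pass to a subsequence with constant support $J$ on which $\|\xi^r\|\to\infty$ and $\xi^r/\|\xi^r\|\to\xi$. By (A.5), $\xi$ is a nonzero stress at $\bar u$ supported in $J$. Lemma 4.4 gives $\nabla s_j(w^r)=\nabla s_j(\bar u)$ on its support. Thus $\sum_j\xi_j\nabla s_j(w^r)=0$, contradicting linear independence. The multipliers are therefore bounded, and taking limits in (A.5) gives (4.2). ∎

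### *A.4. Theorem 6.5*

We use Puiseux's theorem with parameters [27] in the following form. Let $f$ be a bounded semialgebraic map on $O\times(0,\eta)$, with $O$ nonempty and open. Then there are an open ball $O'\subset O$, an integer $N\ge1$, and $\eta'>0$ such that $f(c,z^N)$ extends analytically from $O'\times(0,\eta')$ to $O'\times(-\eta',\eta')$.

Let $\Gamma_c$ and $\mu_{c,\lambda,\omega}$ denote (6.1) and (A.2) for the cost $F_c$. Define the semialgebraic set

$$
E=\{c:\ \mu_{c,\lambda,\omega}(t)/t\to0\text{ as }t\downarrow0,\text{ for some }\lambda\text{ and }\omega\}.
$$

If $c\notin E$, each of these ratios has a limit in $(0,+\infty]$. Then (A.3) holds with $\theta_\lambda=\frac12$ for every $\lambda$, and (6.2) follows with $\theta=\frac12$. It remains to show that $E$ has empty interior.

Suppose it does not. By semialgebraic selection and shrinking, there are an open ball $O$, a fixed sign $\omega$, an analytic function $\lambda(c)$, and a semialgebraic map $u:O\times(0,\eta)\to X$ such that

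$$
F_c(u(c,t))=\lambda(c)+\omega t,\qquad \Gamma_c(u(c,t))=o(t)\ \text{ for each }c\in O. \tag{A.6}
$$

Apply the quoted theorem to $u$ and the functions $s_j\circ u$ together. Each $s_j(u(c,z^N))$ is identically zero or equals $z^{p_j}a_j(c,z)$, where $a_j$ is analytic and $a_j(\cdot,0)\not\equiv0$. Fix $c\in O'$ at which none of the values $a_j(c,0)$ vanishes. They are then positive.

For $\|e\|$ and $t$ below fixed positive thresholds, it follows that

$$
s_j(u(c+e,t))\le2s_j(u(c,t))\qquad\text{for all }j.
$$

The first two derivatives of $u$ with respect to $c$ are uniformly bounded on this range. In particular,

$$
g(t):=D_cu(c,t)^\top\nabla F_c(u(c,t))
$$

is bounded. Taking $y=u(c+e,t)$ in (6.1) and expanding in $e$ gives

$$
\Gamma_c(u(c,t))\ge g(t)^\top e-B\|e\|^2,
$$

with $B$ independent of $e$ and $t$. The choice $e=\varepsilon g(t)$, for a small fixed $\varepsilon>0$, yields $\Gamma_c(u(c,t))\ge\frac\varepsilon2\|g(t)\|^2$. By (A.6), $g(t)=o(t^{1/2})$.

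Differentiating the identity in (A.6) with respect to $c$ gives

$$
g(t)+u(c,t)=\nabla\lambda(c).
$$

Thus $\|u(c,t)-\nabla\lambda(c)\|=o(t^{1/2})$. Lemma A.1 applies with $\theta=\frac12$ and gives $\Gamma_c(u(c,t))\ge bt$, contradicting (A.6). So $E$ has empty interior, and hence dimension less than $n$. The convergence statement follows from Theorem 6.4. ∎

### *A.5. Corollary 6.6 and Theorem 6.8*

*Proof of Corollary 6.6.* Affine rows have the same cut at every point. If all stressed rows are affine, each $v\in C^\circ(\bar u)$ therefore lies in $C(u^{\sigma(r)})$ for large $r$. The proof of item 4 of Theorem 6.4 applies with this polyhedron.

Assumption 6.16 of [1] supplies points of $U$ that satisfy the contact cuts at $u^r$ with a fixed positive margin. A cluster point $\bar w\in U$ of these points has $\ell_a(\bar u;\bar w)>0$ for all contacts $a$, and it satisfies all local rows. Evaluating (A.1) at $\bar w$ shows that every stress vanishes on the contacts. ∎

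*Proof of Theorem 6.8.* Feasibility and (6.3) follow as before. The steps tend to zero, so bounded ages give $\|x^r-u^r\|\to0$. If a subsequence of $u^r$ tends to $\bar u$, the same subsequence of $x^r$ does too. Every depth is tried at each of these steps. The argument for item 4 of Theorem 6.4, applied along the subsequence, gives $\bar u\in Z$. In particular, $Z$ is nonempty.

By Proposition 5.1, every point of $X\setminus Z$ has a neighborhood in $X$ on which $G$ is bounded below by a positive constant. Let $D=\max_{u\in X}\operatorname{dist}(u,Z)$. There is nothing to prove if $D=0$. Otherwise, compactness shows that

$$
\varphi(\varepsilon):=\inf\{G(u):u\in X,\ \operatorname{dist}(u,Z)\ge\varepsilon\}
$$

is positive on $(0,D]$. This function is nondecreasing and, under Assumption 4.2, semialgebraic. Its Puiseux expansion at zero gives $b',p>0$ with $\varphi(\varepsilon)\ge b'\varepsilon^p$ on $(0,D]$. This proves (6.5). With $x^r=u^r$, we have $F(u^r)-F(u^{r+1})\ge G(u^r)$, and summation gives the count. ∎
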